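\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\loss}{\operatorname{loss}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[Sliding Windows Are Universal among Finite Memories]
{Sliding Windows Are Universal among Finite Memories for Uniformly
Near-Optimal Control of Noisy Ergodic POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
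Finite window policies for Partially Observable Markov Decision Processes
(POMDPs) are near-optimal after every history when the filter is stable along
every sample path. This stability often fails, and one may then hope that
another finite memory does better. We prove that none does, provided that
the observation probabilities are bounded below, the open-loop dynamics forget
the initial state, and the transition kernel is continuous in total variation
on a compact space. No mixing condition is assumed. If, for one prior, finite
memories can predict the cost and the next observation to any accuracy after
every history, then so can sliding windows. The memories may be randomized.
Consequently, finite-state controllers are uniformly near-optimal for all
discounted cost problems if and only if window policies are, and if and only if
the filter is path-wise stable on the reachable beliefs. When all priors are
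considered, windows match every finite memory up to a factor of eight, for any
statistic of the belief and on any standard Borel space. It follows that, for
noisy observations, path-wise filter stability is equivalent to stability in
expectation together with approximability of the filter by a finite memory.
\end{abstract}

\maketitle

\section{Introduction}

A controller with noisy measurements has to decide what to remember. The
simplest choice is to keep the last $N$ measurements and actions. This paper
asks whether any other finite memory can succeed where this choice fails, when
the guarantee is required to hold after every history.

The hidden state $X_t$ takes values in a standard Borel space $\X$. The
observations $Y_t$ and the actions $U_t$ take values in finite sets $\Y$ and
$\U$. Given a prior $\mu$, a channel $Q$ and a transition kernel $\T$, the
system evolves, conditionally on the past, by
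\[
X_0\sim\mu,\qquad Y_t\sim Q(\cdot\mid X_t),\qquad
X_{t+1}\sim\T(\cdot\mid X_t,U_t).
\]
An admissible policy $\gamma$ selects $U_t$ from the history
$(Y_{[0,t]},U_{[0,t-1]})$, possibly using independent randomization. For a
bounded measurable cost $c:\X\times\U\to\mathbb{R}$ and a discount factor
$\beta\in(0,1)$, the goal is to minimize
\[
E^\gamma_\mu\Big[\sum_{t=0}^\infty\beta^t c(X_t,U_t)\Big].
\]

The next section reviews earlier work and describes our results.

\section{Literature Review and Contributions}

Kara and Y\"uksel \cite{KY22,KY23} bounded the loss of finite window policies
by filter stability terms. Demirci, Kara and Y\"uksel \cite{DKY} refined these
bounds and presented them as two complementary families. Bounds in expectation
follow from stability in expectation, which is measured in total variation by
\begin{equation}\label{Lexp}
L^N:=\sup_{z}\sup_\gamma E^\gamma_z\big\|P^z(X_N\in\cdot\mid Y_{[0,N]},U_{[0,N-1]})
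-P^{z^*}(X_N\in\cdot\mid Y_{[0,N]},U_{[0,N-1]})\big\|,
\end{equation}
or by a Wasserstein analogue. Here $z$ ranges over priors and $z^*$ is a fixed
reference prior. Uniform bounds follow from the decay of the path-wise term
\begin{equation}\label{Lpath}
\bar L^N_{TV}:=\sup_{z}\sup_{y_{[0,N]},u_{[0,N-1]}}
\big\|P^z(X_N\in\cdot\mid y_{[0,N]},u_{[0,N-1]})
-P^{z^*}(X_N\in\cdot\mid y_{[0,N]},u_{[0,N-1]})\big\|.
\end{equation}
Using the Hilbert metric as in \cite{LO}, \cite[Theorem 3]{DKY} shows that
\eqref{Lpath} decays geometrically if $Q$ is bounded below and $\T$ is mixing.
Other sufficient conditions for path-wise forgetting are known for
Feynman--Kac semigroups \cite{CV,GD}.

Path-wise stability is much more demanding than stability in expectation. For
control-free models, ergodicity and nondegenerate observations give stability
along typical paths \cite{vH}. In contrast, \eqref{Lpath} does not tend to zero
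even in the two-state models simulated in \cite{DKY}; see
Example~\ref{ex:repair}. Nevertheless, recent finite-sample analyses of window
methods rest on path-wise stability \cite{AES,JK}.

One response is to use a more general memory. Finite-state controllers
\cite{YB}, approximate information states \cite{SSSM} and agent states
\cite{DVZ,SM} can retain information for an unlimited time. The guarantees of
\cite{SSSM,DVZ} are also uniform. In \cite{SSSM} the memory must predict the
cost and the next observation (or its own next state) after every history. In
\cite{DVZ} it must nearly determine the optimal action values. These works
leave open which POMDPs admit such a memory with finitely many states. Finite
observers with uniform guarantees have been constructed for hidden Markov
models with positive transitions \cite{FM}, where windows also work.
Limitations of recent-window policies are studied in \cite{KES}. We know of no
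earlier result that derives filter stability from the existence of a general
finite memory.

The closest result in spirit is due to Rabin \cite{Rabin}. He showed that a
probabilistic automaton with positive transition matrices and an isolated
cut-point accepts a language determined by a bounded suffix. There, forgetting
follows from the positivity of the matrices. Under our assumptions the filter
need not forget, and forgetting has to be deduced from the memory itself.

\medskip
{\bf Contributions.}
\begin{itemize}
\item[(i)] [Universality of Windows] Fix a prior. Under
Assumption~\ref{A}, if finite memories predict the cost and the next
observation uniformly and to any accuracy, then so do sliding windows
(Theorem~\ref{T1}). If a deterministic finite memory is exact, then some finite
window is exact.
\item[(ii)] [Necessity of Path-Wise Stability] Randomized finite-state
controllers are uniformly near-optimal for all discounted cost problems if and
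only if the window policies of \cite{KY23,DKY} are, and if and only if the
filter is path-wise stable on the reachable beliefs (Theorem~\ref{T2}). This is
a converse to the uniform bounds of \cite{KY22,DKY} that applies to every finite
memory.
\item[(iii)] [Comparison over All Priors] On any standard Borel space, long
windows approximate any statistic of the belief within eight times the error
of the best finite memory (Theorem~\ref{T3}). As a result, \eqref{Lpath} tends
to zero if and only if \eqref{Lexp} does and the filter can be approximated by
finite memories (Corollary~\ref{C2}). This identifies the exact difference
between the two stability notions.
\item[(iv)] [Examples and Learning] We show that neither the noise assumption
nor the ergodicity assumption can be removed. We also show that window
Q-learning is uniformly near-optimal whenever finite approximate information
states exist at every accuracy.
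\end{itemize}

\section{Notation and preliminaries}

Throughout the paper, except in Example~\ref{ex:noise}, there is an
$\epsilon\in(0,1)$ such that
\begin{equation}\label{pos}
Q(y\mid x)\ge\epsilon\qquad\text{for all }x\in\X,\ y\in\Y.
\end{equation}
This is \cite[Assumption 2(i)]{DKY}.

\subsection{Beliefs}
Let $\Z$ be the set of probability measures on $\X$, with the total variation
norm $\|\cdot\|$, so that $\Z$ has diameter at most $2$. All topological
statements about $\Z$ refer to this norm. For a nonnegative measure $\alpha$ we
write $|\alpha|$ for its mass and $\alpha f$ for $\int f\,d\alpha$. The
Dobrushin coefficient of a Markov kernel $K$ is
$\delta(K)=\inf_{x,x'}|K(x,\cdot)\wedge K(x',\cdot)|$. It satisfies
$1-\delta(K_1K_2)\le(1-\delta(K_1))(1-\delta(K_2))$ \cite{Dob}.

A \emph{word} is a finite, possibly empty, sequence of letters
$a=(u,y)\in\A:=\U\times\Y$. A \emph{history} of length $t$ is $h=y_0w$, where
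$y_0\in\Y$ and $w\in\A^t$. Let $\T_u(x,\cdot)=\T(\cdot\mid x,u)$, and let
$\T_{\mathbf u}$ be the product of these kernels along a sequence of actions
$\mathbf u$. Let $M_y$ be multiplication by $Q(y\mid\cdot)$, put
$M_{(u,y)}=\T_uM_y$, and define $M_w$ and $M_h$ as the corresponding products.
The Bayesian update of $z$ by a word or history $w$ is
\[
z\cdot w=\frac{zM_w}{|zM_w|}.
\]
The belief after the history $h$ is $\mu\cdot h$, and we call such beliefs
\emph{reachable}. The law of the next observation is
$P(y\mid z,u)=|zM_{(u,y)}|\ge\epsilon$, and the expected cost is
$\tilde c(z,u)=\int c(x,u)\,z(dx)$.

If $w$ and $\tilde w$ are words of length $n$ with the same actions
$\mathbf u$, then \eqref{pos} gives
\begin{equation}\label{comp}
\epsilon^n\,z\T_{\mathbf u}\le zM_w\le z\T_{\mathbf u},
\qquad z\cdot w\le\epsilon^{-2n}\,z\cdot\tilde w .
\end{equation}
In particular $z\mapsto z\cdot w$ is Lipschitz, with constant
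$2\epsilon^{-n}$. Summing $zM_{\tilde w}$ over the observations shows that
$z\T_{\mathbf u}$ is a convex combination of the beliefs $z\cdot\tilde w$.

Let $J^*_\beta(z)$ be the optimal cost from the belief $z$. The optimal action
values are
\[
q^*(z,u)=\tilde c(z,u)+\beta\sum_y P(y\mid z,u)\,J^*_\beta(z\cdot(u,y)),
\]
and $J^*_\beta=\min_uq^*(\cdot,u)$. These functions are Lipschitz on $\Z$,
because they are infima of uniformly bounded linear functionals.

\subsection{Finite memories and sliding windows}
A \emph{statistic} is a bounded, uniformly continuous map $G$ from $\Z$ to a
normed space. We use four of them: the belief itself, denoted $\id$; the
prediction $P:z\mapsto(P(y\mid z,u))_{u,y}$, with the norm
$\max_u\sum_y|\cdot|$; and $\tilde c$ and $q^*$, with the norm $\max_u|\cdot|$.

\begin{definition}
A \emph{finite memory} consists of a finite set $S$, an initial law $\iota_y$
on $S$ for each $y\in\Y$, a stochastic matrix $\tau_a$ on $S$ for each
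$a\in\A$, and a readout $o$ defined on $S$. After the history
$h=y_0a_1\cdots a_t$ its state has the law
$p_h=\iota_{y_0}\tau_{a_1}\cdots\tau_{a_t}$. It is \emph{deterministic} if the
initial laws and the rows of the matrices are point masses. Its error for the
statistic $G$ is
\[
\sup_h\Big\|G(\mu\cdot h)-\sum_{s\in S}p_h(s)\,o(s)\Big\|.
\]
We write $e(G)$ for the infimum of this error over all finite memories.
\end{definition}

Only the mean readout has to be accurate, which is a weaker requirement than a
small expected error. If there are finite, recursively updated approximate
information states \cite{SSSM} that predict costs and observations to every
accuracy, then $e(\tilde c)=e(P)=0$.

For a history $h$ of length $t\ge N$, the window
$I^N(h)=(y_{t-N},u_{t-N},\dots,u_{t-1},y_t)$ is itself a history of length $N$.
Following \cite{KY23,DKY} with $z^*=\mu$, we estimate the belief by
$\mu\cdot I^N(h)$. The resulting error is
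\[
D_N(G):=\sup_{h\text{ of length}\ \ge N}
\big\|G(\mu\cdot h)-G(\mu\cdot I^N(h))\big\|.
\]
Thus $D_N(\id)$ is the term \eqref{Lpath} with $z^*=\mu$ and with $z$ restricted
to the predictors that can occur. A window is a finite memory, if shorter
histories are stored in full. Hence $e(G)\le D_N(G)$ for every $N$.

\subsection{Uniform loss}
A \emph{finite-state controller} $\gamma$ is a finite memory whose readout is a
probability distribution on $\U$. Let $J_\beta(h,\gamma)$ be its expected
discounted cost when its memory has been fed the history $h$ and it acts from
then on. As in \cite{DKY}, the actions in $h$ may come from another policy. The
\emph{uniform loss} of $\gamma$ is
\[
\loss(\gamma):=\sup_h\big[J_\beta(h,\gamma)-J^*_\beta(\mu\cdot h)\big].
\]
If $z_0=\mu\cdot h,z_1,\dots$ and $U_0,U_1,\dots$ are the beliefs and actions
after $h$, telescoping the Bellman equation gives
\begin{equation}\label{gap}
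J_\beta(h,\gamma)-J^*_\beta(\mu\cdot h)
=E\sum_{t\ge0}\beta^t\big[q^*(z_t,U_t)-J^*_\beta(z_t)\big].
\end{equation}
Every term in this sum is nonnegative.

The \emph{window MDP} of \cite{KY23,DKY} has the histories $I$ of length $N$ as
its states. Its cost is $\tilde c(\mu\cdot I,u)$, and it moves from $I$ to
$I^N(I(u,y))$ with probability $P(y\mid\mu\cdot I,u)$. Let $q^N$ be its optimal
action value function and $J^N=\min_uq^N(\cdot,u)$. The window policy $\phi^N$
plays a minimizer of $q^N(I^N(h),\cdot)$. On the finitely many histories shorter
than $N$ it plays a minimizer of $q^*(\mu\cdot h,\cdot)$.

\section{Main Results}

\subsection{Prediction by finite memories and by windows}

\begin{assumption}\label{A}\noindent
\begin{enumerate}[label=(\roman*)]
\item\label{erg} There is an $m_0\geq 1$ such that $\delta(\T_{\mathbf u})>0$
for every $\mathbf u\in\U^{m_0}$.
\item\label{cpt} $\X$ is a compact metric space, and
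$x\mapsto\T(\cdot\mid x,u)$ is continuous in total variation for every $u$.
\end{enumerate}
\end{assumption}

Part \ref{cpt} is \cite[Assumption 1(i)--(ii)]{DKY}, and it holds for every
finite model. Part \ref{erg} says that the open-loop dynamics forget the
initial state. It holds with $m_0=1$ under the mixing condition of \cite{DKY},
and also under the contraction condition $\alpha D(2-\delta(Q))<2$ used there
for the bounds in expectation. It is necessary for \eqref{Lpath} to tend to
zero, as the proof of Corollary~\ref{C2} will show.

\begin{theorem}\label{T1}
Let Assumption~\ref{A} hold and let $\mu$ be any prior. If $e(P)=0$, then every
statistic $G$ satisfies
\[
e(G)\le\limsup_{N\to\infty}D_N(G)\le4\,e(G).
\]
Moreover, under Assumption~\ref{A} the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $e(P)=e(\tilde c)=0$ if and only if $D_N(P)+D_N(\tilde c)\to0$.
\item $e(\id)=0$ if and only if $D_N(\id)\to0$.
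\item If deterministic finite memories compute $P$ and $G$ without error, then
$D_N(G)=0$ for all large $N$.
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. A finite memory can do more than a window
only if two beliefs stay apart along arbitrarily long words. We show that the
likelihood of one of them must then be exponentially larger than the likelihood
of every belief carried by the long-run open-loop law. On the other hand,
changing finitely many noisy observations brings that belief arbitrarily close
to one carried by this law, and does not change its exponential rate. A finite
memory cannot separate beliefs that are so close, which gives a contradiction.

We need three lemmas. Let $\B$ be the closure of the set of reachable beliefs,
and let $\K$ be the closure of $\{z\cdot a:z\in\Z,\ a\in\A\}$. Note that
$z\cdot a\in\B$ whenever $z\in\B$. The first lemma is standard.

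\begin{lemma}\label{L1}\noindent
\begin{enumerate}[label=(\alph*)]
\item Under Assumption~\ref{A}\ref{erg}, for every $\theta>0$ there is an $m$
with the following property. For every action sequence $\mathbf u$ of length at
least $m$ there is a measure $\nu_{\mathbf u}\ge0$ with
$|\nu_{\mathbf u}|\ge1-\theta$ and
$\T_{\mathbf u}(x,\cdot)\ge\nu_{\mathbf u}$ for all $x$.
\item Under Assumption~\ref{A}\ref{cpt}, the sets $\K$ and $\B$ are compact.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\mathbf u$ is long enough, then $\T_{\mathbf u}=K_1K_2$ with
$\delta(K_i)\ge1-\theta/2$. Let $\mu_i$ be a row of $K_i$, and put
$K(x,\cdot)=K_2(x,\cdot)\wedge\mu_2$. This is a kernel because $\X$ is standard
Borel. Its rows lie below $\mu_2$ and have mass at least $1-\theta/2$. Since
$|(\mu_1-K_1(x,\cdot))^+|\le\theta/2$, we have
\[
\T_{\mathbf u}(x,\cdot)\ge K_1K(x,\cdot)\ge\mu_1K-\tfrac\theta2\,\mu_2 .
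\]
Take $\nu_{\mathbf u}$ to be the positive part of the right side.

(b) The set $\{\T(\cdot\mid x,u):x\in\X,\ u\in\U\}$ is compact. By Mazur's
theorem its closed convex hull is compact, and this hull contains every
$z\T_u$. The maps $z\mapsto z\cdot y$ are continuous, so $\K$ is compact.
Finally, $\B\subset\K\cup\{\mu\cdot y:y\in\Y\}$.
\end{proof}

For a statistic $G$, define the lower semicontinuous pseudometric
\[
\rho_G(z,z')=\sup_w\|G(z\cdot w)-G(z'\cdot w)\|,
\]
where the supremum is over all words. For $\eta\ge0$, we call $G$
\emph{$\eta$-coverable} if the reachable beliefs can be covered by finitely many
sets of $\rho_G$-diameter at most $2\eta$. This is the only property of a memory
that we use. Part (a) below is the compactness argument of Rabin \cite{Rabin}.

\begin{lemma}\label{L2}\noindent
\begin{enumerate}[label=(\alph*)]
\item $G$ is $\eta$-coverable for every $\eta>e(G)$. It is $0$-coverable if a
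deterministic finite memory computes it without error.
\item Let Assumption~\ref{A}\ref{cpt} hold and let $G$ be $\eta$-coverable.
Then there is a $\sigma>0$ such that $\rho_G(z,z')\le4\eta$ for all $z,z'\in\B$
with $\|z-z'\|<\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a memory with error $\eta_0<\eta$. Stochastic matrices do not increase
$\ell^1$ distances, so
\[
\rho_G(\mu\cdot h,\mu\cdot h')\le2\eta_0+\|p_h-p_{h'}\|_1\max_s\|o(s)\|.
\]
Partition the simplex on $S$ into finitely many small cells, and group the
histories by the cell that contains $p_h$. For an exact deterministic memory,
group them by the memory state.

(b) We may assume that the covering sets consist of reachable beliefs. Their
closures are compact, cover $\B$, and still have $\rho_G$-diameter at most
$2\eta$. Choose $\sigma>0$ smaller than the distance between any two disjoint
closures. Two beliefs at distance less than $\sigma$ then lie in closures that
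intersect.
\end{proof}

The third lemma is the main step. Lyapunov exponents have been used in filter
stability since the work of Atar and Zeitouni and its precursors \cite{AZ}. The
use of a geometric mean as a supersolution in Step 3 is familiar from proofs of
Kingman's convexity theorem \cite{King}.

\begin{lemma}\label{L3}
Let Assumption~\ref{A} hold, and let $P$ be $\eta$-coverable for every
$\eta>0$. Then for every $\sigma>0$ there is an $N$ such that, for all
$z,z'\in\B$, every word of length $N$ has a prefix $v$ with
$\|z\cdot v-z'\cdot v\|<\sigma$.
\end{lemma}

\begin{proof}
Suppose that the conclusion fails for some $\sigma>0$. Let $\Omega$ be the set
of sequences $\omega=(a_t,z_t,z'_t)_{t\in\mathbb{Z}}$ in $\A\times\B\times\B$
such that
\[
z_t=z_{t-1}\cdot a_t,\qquad z'_t=z'_{t-1}\cdot a_t,\qquad
\|z_t-z'_t\|\ge\sigma\qquad\text{for all }t.
\]
By hypothesis there are arbitrarily long finite sequences of this kind. Since
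$\B$ is compact, centering them and taking a diagonal subsequence shows that
$\Omega$ is nonempty. It is also compact, metrizable and invariant under the
shift. It therefore carries an ergodic invariant probability measure
$\mathbb{P}$.

For $\omega\in\Omega$ and $s\le t$, put $M_{s,t}=M_{a_{s+1}}\cdots M_{a_t}$, and
let $\T_{s,t}$ be the product of the transition kernels along the same actions.
The sets $\{\zeta\T_{s,t}:\zeta\in\Z\}$ decrease as $s\to-\infty$. By
Lemma~\ref{L1}(a) their diameters tend to zero, uniformly in $\omega$. Their
closures thus shrink to a single probability measure $\lambda_t$. This measure
depends continuously on $\omega$, and $\lambda_s\T_{s,t}=\lambda_t$. By
\eqref{comp}, every finite measure $\alpha\geq 0$ satisfies
\begin{equation}\label{ac}
\alpha\ll\lambda_s\quad\Longrightarrow\quad\alpha M_{s,t}\ll\lambda_t .
\end{equation}
Define
\[
H_{s,t}=\sup\{|\zeta M_{s,t}|:\zeta\in\Z,\ \zeta\ll\lambda_s\},\qquad
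\chi=\limsup_{n\to\infty}\frac1n\log H_{0,n}.
\]
From \eqref{comp} and \eqref{ac} we obtain, for $r\le s\le t$,
\begin{equation}\label{sub}
\epsilon^{t-s}\le H_{s,t}\le1,\qquad H_{r,t}\le H_{r,s}H_{s,t}.
\end{equation}

\medskip
\emph{Step 1: an upper bound on the likelihoods.} We claim that for every
$\omega\in\Omega$,
\begin{equation}\label{upper}
\limsup_{n\to\infty}\frac1n\log|z_0M_{0,n}|\le\chi,
\end{equation}
and that the same holds for $z'_0$.

The mass of the part of $\zeta$ that is singular to $\lambda_0$ is a continuous
affine function of $\zeta\in\Z$. It tends to zero along $z_{-j}\T_{-j,0}$ as
$j\to\infty$, because these measures converge to $\lambda_0$. Each
$z_{-j}\T_{-j,0}$ is a convex combination of beliefs $z_{-j}\cdot\tilde w$,
where $\tilde w$ has the same actions as $a_{-j+1}\cdots a_0$. We can therefore
choose one of these beliefs, $\zeta^j\in\B$, so that the singular mass of
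$\zeta^j$ tends to zero. A subsequence converges to some $\zeta\in\B$, and
$\zeta\ll\lambda_0$.

Let $\eta>0$. By Lemma~\ref{L2}(b) there is a $j$ with
$\rho_P(\zeta^j,\zeta)\le\eta$. The likelihoods $|\zeta^jM_{0,n}|$ and
$|\zeta M_{0,n}|$ are products of $n$ one-step prediction probabilities.
Corresponding factors are at least $\epsilon$ and differ by at most $\eta$.
Also $z_0\le\epsilon^{-2j}\zeta^j$ by \eqref{comp}. Hence
\[
|z_0M_{0,n}|\le\epsilon^{-2j}|\zeta^jM_{0,n}|
\le\epsilon^{-2j}(1+\eta/\epsilon)^n|\zeta M_{0,n}|
\le\epsilon^{-2j}(1+\eta/\epsilon)^nH_{0,n}.
\]
Letting $n\to\infty$ and then $\eta\to0$ proves \eqref{upper}.

\medskip
\emph{Step 2: a positive fraction of good times.} The set
$\K_t=\{\zeta\in\K:\zeta\ll\lambda_t\}$ is compact. On it, the continuous
functions $\zeta\mapsto|(\zeta-A\lambda_t)^+|$ decrease to zero as
$A\to\infty$, and the convergence is uniform by Dini's theorem. Thus the events
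\[
E_A=\big\{\omega:\ |(\zeta-A\lambda_0)^+|\le\epsilon^2/2
\text{ for all }\zeta\in\K_0\big\},\qquad A=1,2,\dots,
\]
increase to $\Omega$. They are universally measurable. Indeed,
$\zeta\ll\lambda_0$ is the Borel condition
$\inf_{k\in\mathbb{N}}|(\zeta-k\lambda_0)^+|=0$, so the complement of $E_A$ is
the projection of a Borel subset of $\Omega\times\K$.

Fix $A$ with $\mathbb{P}(E_A)>3/4$. Put $\theta=\epsilon^2/(4A)$, and take $m$
from Lemma~\ref{L1}(a) for this $\theta$. Let $\nu_t$ be the measure which that
lemma provides for $\T_{t-m,t}$. Then
\begin{equation}\label{nu}
\nu_t\le\lambda_t,\qquad|\lambda_t-\nu_t|\le\theta,\qquad
M_{t-m,t}(x,\cdot)\ge\epsilon^m\nu_t\quad\text{for all }x.
\end{equation}
Note that $\log|z_0M_{0,n}|=\sum_{t=1}^n\log|z_{t-1}M_{a_t}|$ is an ergodic sum
of a bounded function. By Birkhoff's theorem we can fix, for the rest of the
proof, an $\omega$ with two properties. First, its shifts visit $E_A$ with
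limiting frequency greater than $3/4$. Second, $\frac1n\log|z_0M_{0,n}|$ and
$\frac1n\log|z'_0M_{0,n}|$ converge. Let $\bar\chi$ be the average of the two
limits. By Step 1,
\begin{equation}\label{chi}
\bar\chi\le\chi .
\end{equation}

Now fix a large $n$, and write $g_t=M_{t,n}1$ and $H_t=H_{t,n}$ for
$0\le t\le n$. By definition,
\begin{equation}\label{ess}
\alpha g_t\le|\alpha|H_t\qquad\text{whenever }0\leq\alpha\ll\lambda_t.
\end{equation}
By \eqref{sub}, $\epsilon^n\le H_0\le H_1\le\dots\le H_n=1$. So at most $n/2$
times $t\in\{1,\dots,n\}$ satisfy $H_{t-1}<\epsilon^2H_t$. Call
$t\in\{1,\dots,n\}$ \emph{good} if $H_{t-1}\ge\epsilon^2H_t$ and the shift of
$\omega$ by $t$ lies in $E_A$. For large $n$ there are at least $n/4$ good
times.

Let $t$ be good. If $\zeta\in\Z$ and $\zeta\ll\lambda_{t-1}$, then
$\zeta\cdot a_t\in\K_t$ and $\zeta g_{t-1}\le(\zeta\cdot a_t)g_t$. Applying
\eqref{ess} to $(\zeta-A\lambda_t)^+$ for $\zeta\in\K_t$, we get
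\[
\epsilon^2H_t\le H_{t-1}\le\sup_{\zeta\in\K_t}\zeta g_t
\le A\,\lambda_tg_t+\frac{\epsilon^2}2H_t .
\]
Thus $\lambda_tg_t\ge2\theta H_t$. By \eqref{nu} and \eqref{ess},
\begin{equation}\label{good}
\nu_tg_t\ge\theta H_t\qquad\text{at every good time }t.
\end{equation}

\medskip
\emph{Step 3: a lower bound on the likelihoods.} For finite measures
$\alpha,\alpha'\ge0$, let $\sqrt{\alpha\alpha'}$ be the measure whose density is
the geometric mean of their densities. It is the largest measure that lies
below $(s\alpha+s^{-1}\alpha')/2$ for every $s>0$. This description shows that,
for measures $\xi,\xi'\ge0$ and a bounded nonnegative kernel $M$,
\begin{equation}\label{gm}
\sqrt{(\alpha+\xi)(\alpha'+\xi')}\ge\sqrt{\alpha\alpha'}+\sqrt{\xi\xi'},
\qquad\sqrt{(\alpha M)(\alpha'M)}\ge\sqrt{\alpha\alpha'}\,M .
\end{equation}
For probability measures we also have the standard Hellinger bound
$1-|\sqrt{zz'}|\ge\|z-z'\|^2/8$. Put
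\[
Z_t=z_0M_{0,t},\qquad Z'_t=z'_0M_{0,t},\qquad
R_t=\sqrt{Z_tZ'_t},\qquad r_t=\sqrt{|Z_t|\,|Z'_t|}.
\]
The sequence $r_t$ is nonincreasing. The normalizations of $Z_t$ and $Z'_t$ are
$z_t$ and $z'_t$, which are at least $\sigma$ apart. Therefore
$r_t-|R_t|\ge\sigma^2r_t/8$.

By \eqref{gm}, $R_t\ge R_sM_{s,t}$ for $0\le s\le t$. For $t\ge m$ we can improve
this. By \eqref{nu}, $M_{t-m,t}(x,\cdot)=M'(x,\cdot)+\epsilon^m\nu_t$ with a
nonnegative kernel $M'$. Then $Z_t=Z_{t-m}M'+\epsilon^m|Z_{t-m}|\nu_t$, and
likewise for $Z'_t$. Both parts of \eqref{gm} give
\begin{align}
R_t&\ge R_{t-m}M'+\epsilon^mr_{t-m}\nu_t\nonumber\\
&=R_{t-m}M_{t-m,t}+\epsilon^m(r_{t-m}-|R_{t-m}|)\nu_t\nonumber\\
&\ge R_{t-m}M_{t-m,t}+\frac{\epsilon^m\sigma^2}8\,r_{t-m}\nu_t.\label{super}
\end{align}

Let $R^{ac}_t$ be the absolutely continuous part of $R_t$ with respect to
$\lambda_t$, and put $b_t=R^{ac}_tg_t$ for $0\le t\le n$. Every measure that lies
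below $R_t$ and is absolutely continuous with respect to $\lambda_t$ lies below
$R^{ac}_t$. So \eqref{ac} gives $R^{ac}_t\ge R^{ac}_sM_{s,t}$, and $b_t$ is
nondecreasing. For the same reason, and because $\nu_t\le\lambda_t$, inequality
\eqref{super} remains true with $R_t^{ac}$ and $R_{t-m}^{ac}$ in place of $R_t$
and $R_{t-m}$. By \eqref{good}, at every good time $t\ge m$,
\[
b_t\ge b_{t-m}+\kappa\,r_{t-m}H_t,\qquad\kappa:=\epsilon^m\sigma^2\theta/8.
\]
By \eqref{ess}, $b_{t-m}\le r_{t-m}H_{t-m}\le r_{t-m}H_t$. At these times we
therefore have both
\[
b_t\ge(1+\kappa)\,b_{t-m}\qquad\text{and}\qquad b_t\ge\kappa\,r_tH_t .
\]
Some residue class modulo $m$ contains good times $m\le t_0<t_1<\dots<t_k\le n$
with $k\ge n/(4m)-2$. Use the second inequality at $t_0$ and the first at
$t_1,\dots,t_k$. With \eqref{sub}, this yields
\begin{equation}\label{final}
r_n\ge b_n\ge\kappa(1+\kappa)^k\,r_{t_0}H_{t_0,n}
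\ge\kappa(1+\kappa)^k\,r_{t_0}\,\frac{H_{0,n}}{H_{0,t_0}}.
\end{equation}

The constants $\kappa$ and $m$ do not depend on $n$. Uniformly in $0\le t\le n$,
we have $\log r_t=\bar\chi t+o(n)$ and $\log H_{0,t}\le\chi t+o(n)$. Let
$n\to\infty$ along a subsequence on which $\log H_{0,n}=\chi n+o(n)$. Taking
logarithms in \eqref{final} gives
\[
(\bar\chi-\chi)(n-t_0)\ge\frac{n}{4m}\log(1+\kappa)-o(n).
\]
The left side is nonpositive by \eqref{chi}, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
We first prove the following statement.
\begin{quote}
$(*)$ If $P$ is $\eta'$-coverable for every $\eta'>0$ and $G$ is
$\eta$-coverable, then $D_N(G)\le4\eta$ for all large $N$.
\end{quote}
Take $\sigma$ from Lemma~\ref{L2}(b) for $G$, and let $N$ be at least the number
given by Lemma~\ref{L3}. Let $h$ be a history of length at least $N$, and let $w$
be its last $N$ letters. Then $\mu\cdot h=z\cdot w$ and
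$\mu\cdot I^N(h)=z'\cdot w$ for some reachable $z,z'$. Some prefix $v$ of $w$
satisfies $\|z\cdot v-z'\cdot v\|<\sigma$. Hence
\[
\|G(z\cdot w)-G(z'\cdot w)\|\le\rho_G(z\cdot v,z'\cdot v)\le4\eta,
\]
which proves $(*)$.

All assertions of the theorem follow from $(*)$, Lemma~\ref{L2}(a) and the
inequality $e(G)\le D_N(G)$. For (ii) we also use $\rho_P\le\rho_{\id}$.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{L2}(a) applies to any memory with a totally bounded
metric state space, nonexpansive updates and a uniformly continuous readout.
So recurrent predictors of this kind, even with real-valued states, can achieve
every accuracy for $P$ and $\tilde c$ only if windows can.
\end{remark}

\subsection{Uniform performance of finite-state controllers}
We now turn from prediction to control. A controller is only asked to act well,
and it need not estimate anything.

\begin{theorem}\label{T2}
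Let Assumption~\ref{A} hold, let $|\U|\ge2$, and let $\mu$ be any prior. The
following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every cost that is Lipschitz in $x$ and every $\beta\in(0,1)$, there
are finite-state controllers with arbitrarily small uniform loss.
\item For every bounded measurable cost and every $\beta\in(0,1)$,
$\loss(\phi^N)\to0$ as $N\to\infty$.
\item $D_N(\id)\to0$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

The implication from (c) to (b) is a standard estimate of the type in
\cite{SSSM}. We record it for later use.

\begin{lemma}\label{L4}
Put
\[
\Delta_N=\frac1{1-\beta}\Big(D_N(\tilde c)
+\frac{\beta\|c\|_\infty}{1-\beta}D_N(P)\Big).
\]
Then $|q^*(\mu\cdot h,u)-q^N(I^N(h),u)|\le\Delta_N$ for all $u$ and all histories
of length at least $N$. Moreover, $\loss(\phi^N)\le2\Delta_N/(1-\beta)$.
\end{lemma}

\begin{proof}
Let $d$ be the supremum of these differences. Subtracting the two Bellman
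equations gives
\[
d\le D_N(\tilde c)+\beta\|J^N\|_\infty D_N(P)+\beta d.
\]
Since $\|J^N\|_\infty\le\|c\|_\infty/(1-\beta)$, we get $d\le\Delta_N$. Under
$\phi^N$, each bracket in \eqref{gap} is then at most $2\Delta_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Since $D_N(P)\le D_N(\id)$ and $D_N(\tilde c)\le\|c\|_\infty D_N(\id)$,
Lemma~\ref{L4} shows that (c) implies (b). Each $\phi^N$ is a finite-state
controller, so (b) implies (a).

Suppose that (c) fails. By $(*)$ and $\rho_P\le\rho_{\id}$, there is an $\eta>0$
for which $\id$ is not $\eta$-coverable. We can then choose histories
$h_1,h_2,\dots$ whose beliefs are pairwise more than $\eta$ apart in
$\rho_{\id}$. For $i<j$, choose a word $w_{ij}$ such that the pair
$(\mu\cdot h_iw_{ij},\,\mu\cdot h_jw_{ij})$ lies in the compact set
\[
C=\{(z,z')\in\B\times\B:\|z-z'\|\ge\eta\}.
\]
Lipschitz functions separate probability measures on $\X$. So for each
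$(z,z')\in C$ there is a Lipschitz function $f$ with $zf>1$ and $z'f<-1$. These
conditions are open, and hence finitely many functions $f$ serve all of $C$.
Color each pair $i<j$ by a function that serves it. By the infinite Ramsey
theorem we may pass to a subsequence on which a single $f$ satisfies
\[
(\mu\cdot h_iw_{ij})f>1,\qquad(\mu\cdot h_jw_{ij})f<-1
\qquad\text{for all }i<j.
\]

Fix an action $\bar u$. Let $c(x,\bar u)=f(x)$, and let $c(x,u)=0$ for
$u\ne\bar u$. Choose $\beta$ with $2\beta\|f\|_\infty/(1-\beta)\le1/2$. Then
$q^*(z,\bar u)-q^*(z,u)$ is within $1/2$ of $zf$ for all $u\ne\bar u$. So
$\bar u$ is suboptimal by at least $1/2$ after $h_iw_{ij}$, and every other
action is suboptimal by at least $1/2$ after $h_jw_{ij}$.

Let $\gamma$ be any finite-state controller. By compactness of its simplex,
there are $i<j$ with $\|p_{h_i}-p_{h_j}\|_1\le1$. Let $\pi$ and $\pi'$ be the
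probabilities that it plays $\bar u$ after $h_iw_{ij}$ and after $h_jw_{ij}$.
Then $|\pi-\pi'|\le1/2$. By \eqref{gap}, its losses after these two histories
add up to at least $\pi/2+(1-\pi')/2\ge1/4$. Thus $\loss(\gamma)\ge1/8$ for
every finite-state controller, and (a) fails.
\end{proof}

\begin{remark}
Suppose that $\U=\U'\times\{0,1\}$, where the second coordinate $b$ is a
decision that does not affect the state. With the cost $b\,f(x)$ we have
$q^*(z,(u,1))-q^*(z,(u,0))=zf$ exactly. The same proof then gives
Theorem~\ref{T2} for each fixed $\beta\in(0,1)$.
\end{remark}

\section{Bounds that Hold Uniformly over Priors}

The term \eqref{Lpath} is a supremum over all priors. In this setting we can
compare windows with finite memories at every level of accuracy. We need
neither compactness nor the hypothesis $e(P)=0$.

Let $\bar e(G)$ be the infimum of the numbers $\eta$ with the following property.
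There are a finite set $S$ and matrices $(\tau_a)_{a\in\A}$ such that, for each
prior, some choice of initial laws and readout has error at most $\eta$ for $G$,
with the readouts bounded uniformly over priors. The memory may thus know the
prior exactly. Deterministic memories of a given size that are designed
separately for each prior are included, since the finitely many possible update
rules can be run in parallel. Define also
\[
\bar D_N(G)=\sup_{z,z'\in\Z}\ \sup_{w\in\A^N}\|G(z\cdot w)-G(z'\cdot w)\|.
\]
This is nonincreasing in $N$, and $\bar e(G)\le\bar D_N(G)$. By \eqref{pos}, each
map $z\mapsto z\cdot y_0$ is a bijection of $\Z$. Therefore
\begin{equation}\label{LD}
\bar L^N_{TV}\le\bar D_N(\id)\le2\bar L^N_{TV}
\end{equation}
for every choice of $z^*$.

\begin{theorem}\label{T3}
Let $\X$ be any standard Borel space, and let Assumption~\ref{A}\ref{erg} hold.
Then every statistic $G$ satisfies
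\[
\bar e(G)\le\lim_{N\to\infty}\bar D_N(G)\le8\,\bar e(G).
\]
\end{theorem}

The following lemma replaces Lemma~\ref{L2}. It does not use
Assumption~\ref{A}.

\begin{lemma}\label{L5}
For every $\eta>\bar e(G)$ there is a $\sigma\in(0,1)$ such that
$\rho_G(z,z')\le4\eta$ for all $z,z'\in\Z$ with $\|z-z'\|\le\sigma$.
\end{lemma}

\begin{proof}
Take a memory with error at most $\eta_0<\eta$ for all priors. The products
$\tau_w$ of its matrices form a totally bounded set, and the readouts are
uniformly bounded. Every $z\in\Z$ is the belief at time zero for some prior.
Hence there is a finite set $W$ of words such that each word $w$ has a
representative $w^0\in W$ with
\[
\|G(z\cdot w)-G(z\cdot w^0)\|\le2\eta_0+(\eta-\eta_0)
\qquad\text{for all }z\in\Z.
\]
The finitely many maps $z\mapsto G(z\cdot w^0)$ are uniformly continuous. Choose
$\sigma$ so that they vary by at most $2(\eta-\eta_0)$ over distance $\sigma$, and
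apply the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Fix $\eta>\bar e(G)$ and $\eta'>0$, and take $\sigma$ from Lemma~\ref{L5}. We
claim that there is a $B>1$ such that, for all $z,z'$ and all words $v$,
\begin{equation}\label{ratio}
|zM_v|\ge B\,|z'M_v|\quad\Longrightarrow\quad
\|G(z\cdot v)-G(z'\cdot v)\|\le4\eta+\eta'.
\end{equation}
Indeed, $z''=(1-\sigma/2)z'+(\sigma/2)z$ is within $\sigma$ of $z'$, so
$\|G(z''\cdot v)-G(z'\cdot v)\|\le4\eta$. Also, $z''\cdot v$ is a mixture of
$z\cdot v$ and $z'\cdot v$ that gives weight at most $2/(\sigma B)$ to the
latter. The claim follows from the uniform continuity of $G$.

For a word $v$, put $\Lambda(v)=\sup_xM_v1(x)/\inf_xM_v1(x)$. Let $w$ be a word of
length $N$. There are two cases.

Suppose first that some suffix $v$ of $w$ has $\Lambda(v)>B^3$. Consider two
beliefs $z,z'$ with likelihoods $\ell=|zM_v|\ge\ell'=|z'M_v|$. If
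$\ell\ge B\ell'$, then \eqref{ratio} applies directly. Otherwise there is an $x$
with $M_v1(x)\ge B\ell$ or $M_v1(x)\le\ell'/B$. Then \eqref{ratio} compares both
$z$ and $z'$ with the point mass at $x$. So the image of
$z\mapsto G(z\cdot v)$ has diameter at most $8\eta+2\eta'$. This image contains
that of $z\mapsto G(z\cdot w)$.

Suppose next that $\Lambda(v)\le B^3$ for every suffix $v$ of $w$. Here we use
the usual Dobrushin estimate for the conditioned chain; compare
\cite[Lemma 10]{GD} and \cite{CV}. Take $m$ from Lemma~\ref{L1}(a) with
$\theta=1/2$. Write $w=v_0v_1\cdots v_k$, where $k=\lfloor N/m\rfloor$ and
$v_1,\dots,v_k$ have length $m$. Put $g_i=M_{v_{i+1}\cdots v_k}1$, with $g_k=1$,
and define the Markov kernels
\[
K_i(x,dx')=\frac{M_{v_i}(x,dx')\,g_i(x')}{g_{i-1}(x)},\qquad1\le i\le k.
\]
Since $g_{i-1}\le\sup g_i\le B^3\inf g_i$, all rows of $K_i$ dominate a common
measure of mass at least $\epsilon^mB^{-3}/2$. Moreover,
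$z\cdot w=\hat zK_1\cdots K_k$, where $\hat z$ is the probability measure
proportional to $g_0(x)\,(z\cdot v_0)(dx)$. Therefore
\[
\|z\cdot w-z'\cdot w\|\le2\big(1-\epsilon^mB^{-3}/2\big)^k
\qquad\text{for all }z,z'.
\]

The two cases and the uniform continuity of $G$ give
$\lim_N\bar D_N(G)\le8\eta+2\eta'$. Now let $\eta\downarrow\bar e(G)$ and
$\eta'\downarrow0$.
\end{proof}

Taking $G=q^*$ gives a statement about a single control problem. The quantity
$\bar e(q^*)$ is a version, uniform over priors, of the least distortion of a
finite agent state in the sense of \cite{DVZ}.

\begin{corollary}\label{C1}
Let Assumption~\ref{A}\ref{erg} hold, and fix $c$, $\beta$ and $z^*$. Consider
the window policy that minimizes $q^*(z^*\cdot I^N(h),\cdot)$. For every prior,
its loss after any history of length at least $N$ is at most
$2\bar D_N(q^*)/(1-\beta)$. The limit of this bound is at most
$16\,\bar e(q^*)/(1-\beta)$.
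\end{corollary}

\begin{proof}
Each bracket in \eqref{gap} is at most $2\bar D_N(q^*)$. Apply
Theorem~\ref{T3}.
\end{proof}

Taking $G=\id$ relates the stability terms \eqref{Lexp} and \eqref{Lpath}. The
only hypothesis is \eqref{pos}.

\begin{corollary}\label{C2}
For any standard Borel space $\X$, any kernel $\T$ and any $z^*$,
\[
\bar L^N_{TV}\to0\qquad\Longleftrightarrow\qquad
L^N\to0\ \text{ and }\ \bar e(\id)=0 .
\]
\end{corollary}

\begin{proof}
The forward implication follows from $L^N\le\bar L^N_{TV}$ and \eqref{LD}. For the
converse, by Theorem~\ref{T3} and \eqref{LD}, it suffices to verify
Assumption~\ref{A}\ref{erg}.

By Lemma~\ref{L5} there is a $\sigma$ such that $\|z-z'\|\le\sigma$ implies
$\rho_{\id}(z,z')\le1/2$. Choose $j$ with $L^j\le\sigma$, and then $m>j$ with
$L^m\le\epsilon^{j+1}/2$. Fix $x,x'\in\X$ and $\mathbf u\in\U^m$, and apply
$\mathbf u$ as an open-loop policy.

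By the choice of $j$, some history $h$ of length $j$ under this policy satisfies
$\|\delta_x\cdot h-z^*\cdot h\|\le\sigma$. Starting from $x'$, this history has
probability at least $\epsilon^{j+1}$. By the choice of $m$, it has an extension
$h'$ with actions $\mathbf u$ such that
$\|\delta_{x'}\cdot h'-z^*\cdot h'\|\le1/2$. By the choice of $\sigma$, also
$\|\delta_x\cdot h'-z^*\cdot h'\|\le1/2$.

So $\delta_x\cdot h'$ and $\delta_{x'}\cdot h'$ have common mass at least $1/2$.
Since $\T_{\mathbf u}(x,\cdot)\ge\epsilon^{m+1}\,\delta_x\cdot h'$, and likewise
for $x'$, we conclude that $\delta(\T_{\mathbf u})\ge\epsilon^{m+1}/2$.
\end{proof}

\section{Examples on Finite Memories and on the Role of the Assumptions}

\subsection{A model in which every finite memory fails}
By our results, it suffices to test windows in order to rule out all finite
memories.

\begin{example}\label{ex:repair}
Consider the machine repair model of \cite{DKY}. Without repair, a working
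machine breaks with probability $p$ and a broken one stays broken. The sensor
errs with probability $\epsilon<1/2$. Assumption~\ref{A} holds. Let the prior
give positive mass to the working state.

Put $\ell=\epsilon/(1-\epsilon)$, and let $\xi$ be the posterior odds that the
machine is broken. Without repair, the readings ``working'' and ``broken'' act by
\[
\xi\mapsto\ell\,\frac{\xi+p}{1-p}\qquad\text{and}\qquad
\xi\mapsto\frac1\ell\,\frac{\xi+p}{1-p},
\]
respectively. Suppose that $\ell<1-p$. Let $h$ consist of $k$ readings
``broken'' followed by $N+1$ readings ``working'', with no repair. The odds under
$\mu\cdot I^N(h)$ are bounded uniformly in $N$. The odds under $\mu\cdot h$ tend
to infinity with $k$. Since $P$ determines the belief in this model,
$\inf_ND_N(P)>0$.

Theorem~\ref{T1} now gives $e(P)>0$. Theorem~\ref{T2} gives a cost and a discount
factor for which the uniform loss of all finite-state controllers is bounded
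away from zero. Both simulations in \cite{DKY} satisfy $\ell<1-p$, as they use
$(\epsilon,p)=(0.3,0.3)$ and $(0.2,0.4)$. In these models the filter is
exponentially stable in expectation, but no finite memory tracks it uniformly to
arbitrary accuracy.
\end{example}

\subsection{Models in which another memory does better}

\begin{example}[The noise condition \eqref{pos} is needed]\label{ex:noise}
The state consists of a bit and a flag, ``old'' or ``new''. At each step, with
probability $1/3$ the bit is kept and flagged old. Otherwise it is redrawn
uniformly and flagged new. The initial flag is new. The sensor shows the bit if
it is new and a blank otherwise. Assumption~\ref{A} holds, and a memory with four
states knows the hidden state exactly. A window that contains only blanks says
nothing about the bit.
\end{example}

\begin{example}[Assumption~\ref{A}\ref{erg} is needed]
Let $\X=\U=\{0,1\}$, $X_0=0$ and $X_{t+1}=X_t+U_t \pmod 2$. Let the observations
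be independent fair coins. A memory with two states knows $X_t$ exactly, and no
window determines it.
\end{example}

\begin{example}[The hypothesis $e(P)=0$ is needed for a single prior]
Let $\X=\{1,2,3\}$ and $\Y=\{0,1\}$, and let the actions have no effect on the
state. States $1$ and $2$ persist with probabilities $3/4$ and $1/2$, and
otherwise move to the absorbing state $3$. Let
$Q(1\mid\cdot)=(1/2,\,3/4,\,1/4)$, $\mu=(1/2,\,1/2,\,0)$ and $G(z)=z(2)$.
Assumption~\ref{A} holds.

After a history with $k$ zeros, $z(2)/z(1)=\frac32\,3^{-k}$. The odds
$\xi=z(3)/(z(1)+z(2))$ start at zero and follow affine maps whose coefficients
are bounded and determined by $k$ and the new observation. A one acts by
$\xi\mapsto\frac23(\xi+l)$ with $l\in[\frac14,\frac12]$. A zero acts with slope
at most $6$.

A history of ones has $\xi\le1$, and so $G\ge3/10$. A history of many zeros
followed by $N+1$ ones has $G$ arbitrarily close to $0$. Thus $D_N(G)\ge3/10$ for
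all $N$.

On the other hand, consider a window together with a counter that counts the
zeros up to $k$. If the counter is full, then $G\le\frac32\,3^{-k}$. If it is
not, then $\xi$ is bounded in terms of $k$, and the memory determines it up to
$O_k((2/3)^N)$. Hence $e(G)=0$.

The same model shows that Theorem~\ref{T2} cannot be stated for a single cost.
With $c(x,1)=\mathbf 1_{\{x=2\}}-3/20$ and $c(x,0)=0$, finite-state controllers
are uniformly near-optimal and window policies are not.
\end{example}

\section{Implications on Learning}

Learning an approximate information state involves a search over update rules
for the memory. Under Assumption~\ref{A}, this search may reduce the size of the
memory, but it cannot enlarge the class of models that can be approximated to
every accuracy. Window Q-learning already covers that class.

Consider the iteration used in \cite{DKY}. With $I_t$ the window at time $t$, it
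updates the entry $(I_t,U_t)$ by
\[
q_{t+1}(I_t,U_t)=(1-\alpha_t)\,q_t(I_t,U_t)
+\alpha_t\big(\tilde c(\mu\cdot I_t,U_t)+\beta\min_uq_t(I_{t+1},u)\big).
\]
Here $1/\alpha_t$ is one plus the number of visits to $(I_t,U_t)$ up to and
including time $t$. Let $\gamma_t$ be the window policy that is greedy for $q_t$,
completed on short histories in the same way as $\phi^N$.

\begin{corollary}
Suppose that the data are generated by an admissible policy that visits every
pair $(I,u)$ infinitely often, almost surely. Then, almost surely,
\[
\limsup_{t\to\infty}\loss(\gamma_t)\le\frac{4\Delta_N}{1-\beta}.
\]
If Assumption~\ref{A} holds and $e(P)=e(\tilde c)=0$, then the right side tends
to zero as $N\to\infty$.
\end{corollary}

\begin{proof}
The iterates are bounded. Each entry of $q_t-q^N$ is the average of its initial
value and of one term for each visit. The term for a visit at time $s$ is $\beta$
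times the sum of three quantities.

The first is $\min_uq_s(I_{s+1},u)-J^N(I_{s+1})$. Its absolute value is at most
$\|q_s-q^N\|_\infty$. The second is $J^N(I_{s+1})$ minus its conditional mean
given the history and $U_s$. These are bounded martingale differences, so their
averages over the visits tend to zero almost surely. The third is this
conditional mean minus the corresponding mean in the window MDP. Its absolute
value is at most $\|J^N\|_\infty D_N(P)$.

Thus $d=\limsup_t\|q_t-q^N\|_\infty$ satisfies
$d\le\beta d+\beta\|J^N\|_\infty D_N(P)$, and so $d\le\Delta_N$. The bound on the
loss follows from Lemma~\ref{L4} and \eqref{gap}. The last assertion is
Theorem~\ref{T1}(i).
\end{proof}

\section{Conclusion}

For POMDPs with noisy observations and ergodic open-loop dynamics, we have shown
that path-wise filter stability is necessary for uniform guarantees with any
finite memory, when these guarantees are to cover all costs. Sliding windows
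achieve such guarantees whenever another finite memory does. When path-wise
stability fails, one must use unbounded memory, exploit the particular cost, or
accept a weaker guarantee such as the bounds in expectation of \cite{KY23,DKY}.

Our results compare the accuracies that can be reached, and not the sizes of the
memories that reach them. In particular, the proof of Theorem~\ref{T1} gives no
bound on the window length. We leave open such a bound, as well as the
extension of Theorem~\ref{T1} to memories whose update rule changes with time.

\end{document}
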